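# Root-exponential dual decomposition for multi-agent optimization with generic coupling constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider convex programs in which agents share resources, respond to prices, and exchange price estimates over a time-varying network. Without smoothness or strong convexity, the known guarantees for such schemes are of order $1/\sqrt k$ after $k$ iterations. We add to distributed dual decomposition a term that pushes each price away from a stored value, and we average the responses with geometrically decreasing weights. All coefficients are fixed in advance and depend on neither the problem nor the network. The resulting algorithm converges on every compact convex problem that has a dual solution. If the data are semialgebraic, or more generally definable, then for almost every feasible resource vector the cost error, the constraint violation and the dual error are eventually below $\exp(-\sqrt k/(10\ln^3k))$. Other choices of coefficients give, again for almost every resource vector, a linear rate on linear programs and a rate close to $1/k$ on arbitrary convex programs.

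## 1 Introduction

This paper concerns networks of agents that have private costs and constraints and compete for $p$ shared resources.

Falsone, Margellos, Garatti and Prandini [1] showed that such problems can be solved with very limited means. At each iteration an agent averages the prices of its neighbors, computes a best response, and corrects its price. Messages contain $p$ numbers, the network may vary in time, and no Slater point has to be known.

The drawback is speed. The rate indicated in [1] for the recovered primal solution is $1/\log k$, and the rate analysis is left there as future work. Other step-sizes give about $1/\sqrt k$ for methods of this kind [3,4], while a constant step-size reaches a neighborhood of the optimum at rate $1/k$ [2]. The authors of [1] attribute the slowness to the vanishing step-size on which their exactness guarantee relies.

We show that the same means suffice for convergence faster than every power of $k$. The result covers linear, quadratic, second-order cone, semidefinite and log-exp models, for all feasible resource vectors outside a null set. It requires no smoothness, strong convexity or uniqueness of the primal solution.

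The closest earlier results are the following; see also Table 1.

- **a.** Subgradient steps converge linearly at a sharp optimum [7], and dual gradient methods do so when the dual function is smooth and strongly concave near its maximizer [6]. A typical dual function is sharp in some directions and smooth in others, and the two behaviors call for incompatible step-sizes (Section 4). For centralized primal averaging, [5] obtains rate $1/k$ under locally polyhedral dual growth and $k^{-2/3}$ under locally quadratic growth.
- **b.** Linear rates are known for distributed resource allocation under smoothness and strong convexity [8], and for Augmented Lagrangian Tracking [9] under a metric regularity condition [10]. The latter method uses a fixed graph, a second communicated vector, and penalized local problems in place of best responses.
- **c.** Davis and Jiang [11] give a centralized method with local nearly linear convergence on generic semialgebraic functions, convex or not. It relies on function values, random sampling, line searches and adaptively chosen combinations of subgradients. Cutting-plane methods converge linearly and permit primal recovery [12], but they are also centralized and store at least of order $p^2$ numbers. Our method is deterministic, evaluates no function value and performs no test. To our knowledge, its rate is new for a subgradient method with predetermined coefficients even when there is a single agent.

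| | [1] | [2] | [9,10] | [11] | Algorithm 2 |
|---|---|---|---|---|---|
| Network | varying | fixed | fixed | centralized | varying |
| Best responses suffice | yes | yes | no | needs values | yes |
| Numbers per message | $p$ | $p$ | $2p$ | – | $p$ |
| Predetermined coefficients | yes | yes | yes | no | yes |
| Convergence | sublinear | to a neighborhood | linear under regularity | nearly linear, generically | root-exponential, generically |

*Table 1. Comparison with related methods. The last entry holds up to logarithms in the exponent.*

Three ingredients come from elsewhere. Generating an exponentially accurate expansion through an expanding recursion is the principle of beta-encoders in analog-to-digital conversion [13]. Postponing the projection is the device of dual averaging [4]. The splitting into smooth and sharp directions is that of [14,15], and its genericity is essentially known [16,17]. Our contribution is the algorithm, together with the proof that an expanding recursion follows an unknown curved ridge of the dual function despite the disagreement among agents.

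Section 2 presents the algorithm and the results, and Section 3 contains the analysis. Section 4 discusses two examples and Section 5 concludes. The genericity statement is proved in the Appendix.

## 2 Distributed constrained optimization

### 2.1 Problem statement and proposed solution

Given a resource vector $b\in\mathbb R^p$, the $m$ agents have to solve

$$
\mathcal P_b:\qquad \min_{\{x_i\in X_i\}}\ \sum_{i=1}^m f_i(x_i)\quad\text{subject to}\quad\sum_{i=1}^m h_i(x_i)\le b ,
$$

where $X_i\subset\mathbb R^{n_i}$. Agent $i$ knows $X_i$, $f_i$ and $g_i=h_i-b_i$, where the shares $b_i$ add up to $b$. We use the normalized quantities

$$
f(x)=\frac1m\sum_i f_i(x_i),\qquad g(x)=\frac1m\sum_i g_i(x_i),
$$

$$
L(x,\lambda)=f(x)+\lambda^\top g(x),\qquad \varphi(\lambda)=\min_{x\in X}L(x,\lambda),
$$

with $X=X_1\times\dots\times X_m$. The dual problem is to maximize $\varphi$ over $\lambda\ge0$. Let $f^\star$ be the optimal value of $f$ in $\mathcal P_b$, and let $X^\star$ be the set of minimizers. We measure errors by

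$$
\operatorname{err}(x)=|f(x)-f^\star|+\|[g(x)]_+\|,\qquad \Delta(\lambda)=f^\star-\varphi(\lambda),
$$

where $[\cdot]_+$ is the projection onto $\mathbb R^p_+$.

Iterations are grouped into epochs. At iteration $k$, agent $i$ gives weight $a^i_j(k)$ to the message of agent $j$.

> **Algorithm 1: one epoch with parameters $(c,\gamma,K)$, at agent $i$**
>
> Input: an anchor $z_i\ge0$. Set $y_i(0)=z_i$ and $\beta=1+\gamma$.
>
> For $t=0,\dots,K-1$:
> 1. $\ell_i(t)=\sum_j a^i_j(k)\,y_j(t)$.
> 2. $x_i(t)\in\arg\min_{x_i\in X_i} f_i(x_i)+[\ell_i(t)]_+^\top g_i(x_i)$.
> 3. $y_i(t+1)=\ell_i(t)+c\,g_i(x_i(t))+\gamma\,(\ell_i(t)-z_i)$.
> 4. $k\gets k+1$.
>
> Output: the next anchor $z_i^+=[y_i(K)]_+$, and $\hat x_i=\sum_{t<K}w_tx_i(t)$ with $w_t=\beta^{-t}/\sum_{\tau<K}\beta^{-\tau}$.

Ties in step 2 may be broken arbitrarily. The essential change from [1] is the last term of step 3, which repels the price from the anchor.

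For an integer $n\ge1$, *run $n$* starts from $z_i=0$ and performs consecutive epochs of lengths $K=n,n+1,\dots$, with

$$
\rho=\frac1n,\qquad \gamma=\frac1{n^3},\qquad c=c_K=\frac{\rho\gamma}{\beta^K-1}. \tag{1}
$$

We write $z_i^K$ for the anchor of the epoch of length $K$, and $\hat x^K$ for its primal output.

> **Algorithm 2: parameter-free version**
>
> For $n=1,2,\dots$, perform run $n$ up to the epoch of length $2^{n+1}-1$. Agent $i$ then sets $\tilde x_i=2^{-n}\sum_{K=2^n}^{2^{n+1}-1}\hat x_i^K$ and lets $\tilde\lambda_i$ be its latest anchor.

We denote by $\tilde x(k)$ and $\tilde\lambda_i(k)$ the values held at iteration $k$. Averages are computed recursively, so agent $i$ stores $O(n_i+p)$ numbers. Each iteration takes one best response and one exchange of $p$ numbers.

The mechanism is as follows. An epoch amounts to an approximate supergradient step of size $\rho$, assembled from steps of a much smaller size $c$. Across a ridge of $\varphi$, the best responses overcome the repulsion and keep the price close to the ridge. Along the ridge nothing opposes the repulsion, which amplifies the small tangential slope until the step has size $\rho$. Hence the oscillation and the disagreement scale with $c$, while the progress scales with $\rho$. Making $c$ exponentially small costs only a linear increase in the epoch length.

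### 2.2 Structural and communication assumptions

**Assumption 1 [Convexity and compactness].** Each $X_i$ is nonempty, convex and compact. The function $f_i$ and the components of $h_i$ are convex and continuous on $X_i$.

Fix $G>0$ with $\|g_i\|\le G$ on $X_i$ for all $i$. Then $\varphi$ is $G$-Lipschitz.

**Assumption 2 [Solvability].** $\mathcal P_b$ is feasible and its dual has a solution $\lambda^\star$.

Slater's condition is sufficient for this. By the minimax theorem $\varphi(\lambda^\star)=f^\star$, and therefore

$$
L(x,\lambda^\star)\ge f^\star,\qquad f(x)-f^\star\ge-\|\lambda^\star\|\,\|[g(x)]_+\|\qquad(x\in X). \tag{2}
$$

**Assumption 3 [Weights and connectivity].** The matrices $A(k)=(a^i_j(k))$ are doubly stochastic. Their diagonal entries and their nonzero entries are at least some $\eta>0$. The links used infinitely often form a strongly connected graph, and each of them is used at least once in any $T$ consecutive iterations.

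This is the network model of [1].

**Assumption 4 [Tameness].** The sets $X_i$ and the graphs of $f_i,h_i$ over $X_i$ are definable in one o-minimal expansion of the real field.

This holds for semialgebraic data, and for data described by finitely many formulas involving polynomials, $\exp$ and $\log$ [20].

The rate analysis uses the following property. Let $I=\{j:\lambda_j^\star>0\}$, and let $\mathbb R^I$ be the space of vectors vanishing outside $I$.

**Definition 1 [Regularity].** $\mathcal P_b$ is *regular* if Assumption 2 holds and there are constants $\mu,\sigma,M>0$ with the following properties.

- **(R1)** $\Delta(\lambda)\ge\mu\|\lambda-\lambda^\star\|^2$ for all $\lambda\ge0$ near $\lambda^\star$.
- **(R2)** There are a subspace $U\subset\mathbb R^I$, with orthogonal projector $P$, and a $C^2$ map $\chi$ from a neighborhood of $0$ in $U$ into $\mathbb R^I$, such that
$$
\chi(\xi)=\lambda^\star+\xi+O(\|\xi\|^2),\qquad \Delta(\chi(\xi))\le M\|\xi\|^2 .
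$$
- **(R3)** With $\pi(\lambda)=\chi(P(\lambda-\lambda^\star))$ and $d(\lambda)=\|\lambda-\pi(\lambda)\|$,
$$
\varphi(\lambda)\le\varphi(\pi(\lambda))-\sigma d(\lambda)\qquad\text{for all }\lambda\ge0\text{ near }\lambda^\star .
$$

The image of $\chi$ is the ridge. It may have any dimension from $0$ to $p$, and it is unknown to the agents. Regularity concerns only the aggregate dual function.

### 2.3 Statement of the main results

Throughout, $C$ denotes constants that depend only on the problem, including $b$, and on $m,\eta,T$. Their value may change from line to line.

**Theorem 1 [Primal optimality].** Under Assumptions 1–3, Algorithm 2 satisfies $\operatorname{err}(\tilde x(k))=O(1/\log k)$ and $\operatorname{dist}(\tilde x(k),X^\star)\to0$.

**Theorem 2 [Root-exponential convergence].** Let Assumptions 1 and 3 hold, and let $\mathcal P_b$ be regular.

(i) There is $n_0$ such that, in every run $n\ge n_0$ and for all $K\ge n^3$,

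$$
\operatorname{err}(\hat x^K)+\max_i\|z_i^K-\lambda^\star\|\le Cn\,e^{-K/(4n^3)} .
$$

A single such run therefore reaches accuracy $\varepsilon$ in $O(\log^2(1/\varepsilon))$ iterations.

(ii) For all sufficiently large $k$, Algorithm 2 satisfies

$$
\operatorname{err}(\tilde x(k))+\max_i\|\tilde\lambda_i(k)-\lambda^\star\|\le\exp\Big(-\frac{\sqrt k}{10\ln^3k}\Big).
$$

**Theorem 3 [Genericity].** Let Assumption 1 hold. For Lebesgue-almost every $b$ such that $\mathcal P_b$ is feasible, the dual solution exists, is unique and satisfies (R1). If Assumption 4 also holds, then $\mathcal P_b$ is regular for almost every such $b$.

Theorems 2 and 3 together give the main result. The next theorem treats convex problems that need not be tame, and linear programs. By Theorem 3, its hypotheses on the dual solution hold for almost every feasible $b$.

**Theorem 4 [Two epochs].** Let Assumptions 1–3 hold. Starting from $z_i=0$, perform an epoch $(c,0,K)$ and then an epoch $(c,\gamma,K)$, whose output is $\hat x$.

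(i) If (R1) holds, $c=\ln^3K/K$ and $\gamma=\ln^2K/K$, then as $K\to\infty$,

$$
|f(\hat x)-f^\star|=O(\ln^3K/K),\qquad \|[g(\hat x)]_+\|=O\big(K^{-(\ln K)/2}\big).
$$

(ii) Suppose that the $X_i$ are polytopes, the $f_i,h_i$ are affine, and the dual solution is unique. Then for all sufficiently small fixed $c,\gamma>0$, we have $\operatorname{err}(\hat x)=O((1+\gamma)^{-K})$.

## 3 Convergence and rate analysis

We first derive relations that hold in any epoch, and then prove Theorems 1, 2 and 4.

### 3.1 Error relations

For a family of vectors $\mathbf y=(y_i)_i$, let $\operatorname{osc}\mathbf y=\max_{i,j}\|y_i-y_j\|$. Neither a stochastic matrix nor $[\cdot]_+$ increases this quantity.

Under Assumption 3, the entries of a product of $s$ consecutive matrices $A(k)$ approach $1/m$ geometrically in $s$, with constants depending only on $m,\eta,T$ [19, Proposition 1]. Such a product therefore multiplies $\operatorname{osc}$ by at most $\Gamma q^s$, for some $\Gamma\ge1$ and $q\in(0,1)$. Put $D=18G\Gamma/(1-q)$.

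**Lemma 1.** Suppose that $\gamma\le G/(3\Gamma D)$, $\Gamma q^K\le1/6$ and $\operatorname{osc}\mathbf z\le Dc$. Then $\operatorname{osc}\mathbf y(t)\le2\Gamma Dc$ for $0\le t\le K$, and $\operatorname{osc}\mathbf z^+\le Dc/3$.

*Proof.* As long as the first bound holds, the last two terms of step 3 have oscillation at most $2Gc+3\gamma\Gamma Dc\le3Gc$. By induction,

$$
\operatorname{osc}\mathbf y(t)\le\Gamma q^tDc+\frac{3G\Gamma c}{1-q}=\Big(\Gamma q^t+\frac16\Big)Dc .
$$

Both claims follow. ∎

Since $c_{K+1}\ge c_K/3$, Lemma 1 applies to every epoch of run $n$ once $n$ is large. It also applies to both epochs of Theorem 4 when $K$ is large and $\gamma$ is small. We assume its hypotheses from now on.

Let $y(t)$, $z$ and $z^+$ be the averages over the agents of the corresponding local vectors. Set

$$
\lambda(t)=[y(t)]_+,\qquad g(t)=g(x(t)),\qquad \hat f=\sum_tw_tf(x(t)),\qquad \hat g=\sum_tw_tg(t).
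$$

Convexity gives $f(\hat x)\le\hat f$ and $g(\hat x)\le\hat g$. Lemma 1 gives $\|z^+-\lambda(K)\|\le Cc$. By double stochasticity,

$$
y(t+1)=y(t)+\gamma(y(t)-z)+cg(t),\qquad y(t)-z=c\sum_{\tau<t}\beta^{t-1-\tau}g(\tau). \tag{3}
$$

Let $\rho_t=c\sum_{\tau<t}\beta^\tau$ and $\rho=\rho_K$, which agrees with (1). Then $w_t=c\beta^{K-1-t}/\rho$, and hence

$$
y(K)=z+\rho\hat g,\qquad w_t\rho_t\le c,\qquad Kc\le\rho . \tag{4}
$$

**Lemma 2.** Let $\delta=\sum_tw_t\|\lambda(t)-z\|$. For every $u\ge0$,

$$
\varphi(u)\le L(x(t),u)\le\varphi(\lambda(t))+g(t)^\top(u-\lambda(t))+Cc, \tag{5}
$$

$$
\hat f+z^\top\hat g\le\varphi(z)+Cc+2G\delta, \tag{6}
$$

$$
\|z^+-u\|^2\le\|z-u\|^2+2\rho\big(\varphi(z)-L(\hat x,u)\big)+C\rho^2. \tag{7}
$$

If moreover $u\in\mathbb R^I$ and $y(t)$ is positive on $I$, then

$$
\|\lambda(t+1)-u\|\le\|\lambda(t)+\gamma(\lambda(t)-z)+cg(t)-u\|. \tag{8}
$$

*Proof.* By Lemma 1, each price $[\ell_i(t)]_+$ is within $Cc$ of $\lambda(t)$. The local Lagrangians are $G$-Lipschitz in the price, so $L(x(t),\lambda(t))\le\varphi(\lambda(t))+Cc$. This gives (5). Taking $u=z$ in (5) and averaging with the weights $w_t$ gives (6).

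By (3), $\|\lambda(t)-z\|\le G\rho_t$, so (4) yields $\delta\le GKc\le G\rho$. Convexity of the squared norm, nonexpansiveness of the projection and Lemma 1 give

$$
\|z^+-u\|^2\le\frac1m\sum_i\|y_i(K)-u\|^2\le\|z+\rho\hat g-u\|^2+Cc^2 .
$$

Expanding the square and using (6), together with $L(\hat x,u)\le\hat f+u^\top\hat g$, proves (7).

For (8), let $v=\lambda(t)+\gamma(\lambda(t)-z)+cg(t)$. Then $y(t+1)\le v$, with equality on $I$. On a coordinate in $I$, projection does not increase the distance to $u$. On a coordinate outside $I$, $u$ vanishes and $0\le\lambda(t+1)\le[v]_+$. ∎

Taking $u=\lambda^\star$ in (7) and using (2), we obtain within a run

$$
\|z^{K+1}-\lambda^\star\|^2\le\|z^K-\lambda^\star\|^2-2\rho\Delta(z^K)+C\rho^2,\qquad \|z^K-\lambda^\star\|^2\le C(1+K\rho^2). \tag{9}
$$

### 3.2 Proof of Theorem 1

In Algorithm 2, run $n$ lasts between $4^n$ and $2\cdot4^n$ iterations. If $n$ is the last run completed at iteration $k$, then

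$$
4^n\le k\le16\cdot4^n. \tag{10}
$$

Put $N=2^n$ and sum (7) over $K=N,\dots,2N-1$. For $u\ge0$ with $\|u\|\le\|\lambda^\star\|+1$, convexity, the bound $\varphi\le f^\star$ and (9) give

$$
L(\tilde x,u)-f^\star\le\frac{C(1+N\rho^2)}{\rho N}+C\rho\le\frac Cn .
$$

Maximizing over these $u$ yields

$$
f(\tilde x)-f^\star+(\|\lambda^\star\|+1)\,\|[g(\tilde x)]_+\|\le C/n .
$$

With (2), this gives $\operatorname{err}(\tilde x)\le C/n=O(1/\log k)$. Every limit point of $\tilde x(k)$ in the compact set $X$ is therefore optimal. ∎

### 3.3 Proof of Theorem 2

Consider run $n$, and define

$$
\kappa=\rho^{1/3},\qquad r_K^2=\frac{c_K}{\gamma}=\frac{\rho}{\beta^K-1}.
$$

Let $K\ge n^{5/2}$, so that $\gamma K\ge\sqrt\rho$. The inequalities $\beta^K-1\ge\gamma K$ and $\beta^K-1\ge(\gamma K)^2/4$ imply

$$
r_K\le\rho^{1/4},\qquad \gamma Kr_K\le2\sqrt\rho,\qquad \frac{r_{K+1}^2}{r_K^2}\ge1-\gamma-\frac1K\ge1-2\rho^{5/2}. \tag{11}
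$$

The central step is to show that the anchor cannot leave a thin, shrinking neighborhood of the ridge.

**Proposition 1.** Let $\mathcal P_b$ be regular, let $n$ be sufficiently large, and let $K\ge n^{5/2}$. If

$$
\|z^K-\lambda^\star\|\le r_K\qquad\text{and}\qquad d(z^K)\le\kappa r_K^2, \tag{12}
$$

then (12) also holds with $K+1$ in place of $K$, and $\operatorname{err}(\hat x^K)\le Cn\,r_K$.

*Proof.* Write $z=z^K$ and $r=r_K$, so that $c=\gamma r^2$. The symbol $o(\cdot)$ refers to $n\to\infty$, uniformly in $K$ and $t$. Define

$$
\xi_t=P(y(t)-\lambda^\star),\qquad \nu_t=\lambda(t)-\chi(\xi_t),\qquad d_t=\|\nu_t\|.
$$

We prove by induction on $t\le K$ that

$$
\|\xi_t\|\le2r\qquad\text{and}\qquad d_t\le\kappa r^2. \tag{13}
$$

The case $t=0$ follows from (12). Whenever (13) holds, $\lambda(t)$ is within $Cr$ of $\lambda^\star$. Hence $y(t)$ is positive on $I$ and agrees there with $\lambda(t)$. Since $U\subset\mathbb R^I$, it follows that $\chi(\xi_t)=\pi(\lambda(t))$ and $d_t=d(\lambda(t))$.

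Assume that (13) holds up to some time $t<K$.

*Step 1: motion along the ridge.* Take $\zeta\in U$ with $\|\zeta\|\le r$, and let $u=\chi(\xi_t+\zeta)$. By (R2) and (13),

$$
\varphi(u)\ge f^\star-Cr^2,\qquad \|u-\lambda(t)-\zeta\|\le Cr^2 .
$$

Since $\varphi(\lambda(t))\le f^\star$ and $c\le r^2$, inequality (5) gives $g(t)^\top\zeta\ge-Cr^2$. As $\zeta$ is arbitrary,

$$
\|Pg(t)\|\le Cr. \tag{14}
$$

The same bound holds at all earlier times. By (3),

$$
\|\xi_\tau-\xi_0\|\le Cr\rho_\tau\le Cr\rho\qquad(\tau\le t+1). \tag{15}
$$

Since $\|\xi_0\|\le r$, this gives $\|\xi_{t+1}\|\le2r$.

*Step 2: motion across the ridge.* Apply (8) with $u=\chi(\xi_{t+1})$. Substituting $\lambda(t)=\chi(\xi_t)+\nu_t$ and $z=\chi(\xi_0)+\nu_0$, we get

$$
d_{t+1}\le\|\nu_t+cg(t)\|+\gamma\|\nu_t-\nu_0\|+\big\|\chi(\xi_t)+\gamma(\chi(\xi_t)-\chi(\xi_0))-\chi(\xi_{t+1})\big\| .
$$

The middle term is at most $2\gamma\kappa r^2=2\kappa c$.

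For the last term, recall that $\xi_{t+1}=\xi_t+\gamma(\xi_t-\xi_0)+cPg(t)$. By (14), removing $cPg(t)$ from this expression changes $\chi(\xi_{t+1})$ by at most $Ccr$. Now expand $\chi(\xi_0)$ and $\chi(\xi_t+\gamma(\xi_t-\xi_0))$ around $\xi_t$. The first-order terms cancel. By (15), the remainder is at most $C\gamma\|\xi_t-\xi_0\|^2\le C\rho^2c$. Therefore

$$
d_{t+1}\le\|\nu_t+cg(t)\|+o(1)\,c .
$$

Inequality (5) with $u=\chi(\xi_t)$, combined with (R3), gives $g(t)^\top\nu_t\le-\sigma d_t+Cc$. Thus, for some constant $C_1$,

$$
\|\nu_t+cg(t)\|^2\le d_t^2-2\sigma cd_t+C_1c^2 .
$$

If $d_t\ge C_1c/\sigma$, the right side is at most $d_t^2-\sigma cd_t$, and so $\|\nu_t+cg(t)\|\le d_t-\sigma c/2$. Otherwise $\|\nu_t+cg(t)\|\le Cc$. For large $n$ we conclude that

$$
d_{t+1}\le\max\{d_t-\sigma c/4,\ Cc\}. \tag{16}
$$

Since $Cc=C\rho^3r^2\le\kappa r^2$, the induction is complete.

*Step 3: the next anchor is close to the ridge.* The function $d$ is Lipschitz near $\lambda^\star$, and $\|z^+-\lambda(K)\|\le Cc$. Iterating (16) and using $Kc\ge\sqrt\rho\,r^2$, we obtain

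$$
d(z^+)\le\Big(\max\{\kappa-\sigma\sqrt\rho/4,\ C\rho^3\}+C\rho^3\Big)r^2\le\kappa(1-2\rho^{5/2})r^2\le\kappa r_{K+1}^2 .
$$

*Step 4: the next anchor is closer to $\lambda^\star$.* By (13) and (15),

$$
\|\lambda(t)-z\|\le Cr\rho_t+2\kappa r^2\qquad(t\le K). \tag{17}
$$

Using $w_t\rho_t\le c$ and (11), we deduce

$$
\delta\le CrKc+2\kappa r^2=(C\gamma Kr+2\kappa)r^2=o(1)\,r^2 .
$$

By (2), $\hat f+\lambda^{\star\top}\hat g\ge f^\star$. Subtracting this from (6) and applying (R1) gives

$$
\hat g^\top(z-\lambda^\star)\le-\mu\|z-\lambda^\star\|^2+o(1)\,r^2. \tag{18}
$$

By (4), $\lambda(K)-z=\rho\hat g+(\lambda(K)-y(K))$. The vector $\lambda(K)-y(K)$ vanishes on $I$ and has norm at most $\rho G$. Outside $I$, the vector $z-\lambda^\star$ coincides with $\nu_0$. Hence

$$
(\lambda(K)-y(K))^\top(z-\lambda^\star)\le\rho G\kappa r^2=o(\rho)\,r^2 .
$$

Also, (17) and $\kappa^2r^2\le\rho^{7/6}$ give $\|\lambda(K)-z\|^2=o(\rho)r^2$. Expanding the square and using (18), we find

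$$
\|\lambda(K)-\lambda^\star\|^2\le(1-2\mu\rho)\|z-\lambda^\star\|^2+o(\rho)\,r^2 .
$$

Replacing $\lambda(K)$ by $z^+$ adds at most $Ccr=o(\rho)r^2$. For large $n$, (11) then gives

$$
\|z^+-\lambda^\star\|^2\le(1-\mu\rho)r^2\le r_{K+1}^2 .
$$

*Step 5: the primal error.* We have $\rho\hat g\le\lambda(K)-z$, with equality on $I$. By (17), both $\|[\hat g]_+\|$ and $|\lambda^{\star\top}\hat g|$ are at most $Cr/\rho=Cnr$. By (6) and (12),

$$
\hat f\le f^\star-z^\top\hat g+Cr^2\le f^\star+Cnr .
$$

Together with (2), this proves $\operatorname{err}(\hat x^K)\le Cnr$. ∎

It remains to show that (12) holds at some epoch. Let $K_1=\lceil n^{5/2}\rceil$. Summing (9) over $K_1\le K<2K_1$, we find a $K$ in this range with

$$
\Delta(z^K)\le\frac{C(1+K_1\rho^2)}{\rho K_1}+C\rho\le C\rho .
$$

By concavity of $\varphi$ and (R1), $\Delta$ is bounded away from zero outside any neighborhood of $\lambda^\star$. So for large $n$, (R1) and (R3) apply at $z^K$. They give

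$$
\|z^K-\lambda^\star\|^2\le C\rho,\qquad d(z^K)\le\Delta(z^K)/\sigma\le C\rho .
$$

For this $K$ we have $\gamma K\le4\sqrt\rho$, and hence $r_K^2\ge\sqrt\rho/8$ for large $n$. Since $\rho=o(\kappa\sqrt\rho)$, condition (12) holds.

By Proposition 1, it then holds for all later epochs, and in particular for all $K\ge n^3$. For these $K$ we have $\beta^K\ge2$, so

$$
r_K\le\sqrt2\,\beta^{-K/2}\le\sqrt2\,e^{-K/(4n^3)} .
$$

Since $\|z_i^K-z^K\|\le Dc_K$, the bound in (i) follows. The epochs up to length $K$ take at most $K^2$ iterations, which gives the iteration count.

For (ii), take $n$ so large that also $2^n\ge n^3$. By (i), convexity and (2), the errors of the output of run $n$ are at most $Cn\exp(-2^n/(4n^3))$. By (10),

$$
\frac{2^n}{4n^3}\ge\frac{(\ln4)^3}{16}\,\frac{\sqrt k}{\ln^3k}\ge\frac{\sqrt k}{7\ln^3k}.
$$

For large $k$, replacing $7$ by $10$ absorbs the factor $Cn$. ∎

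### 3.4 Proof of Theorem 4

In case (ii), $\varphi$ is polyhedral with a unique maximizer on $\mathbb R^p_+$. Hence $\Delta(\lambda)\ge\sigma\|\lambda-\lambda^\star\|$ for some $\sigma>0$.

In either case, fix a ball around $\lambda^\star$ on which the relevant growth bound holds and the coordinates in $I$ are positive. Put

$$
e_t=\|\lambda(t)-\lambda^\star\|,\qquad \Theta_t=L(x(t),\lambda^\star)-f^\star\ge0 .
$$

By (5),

$$
g(t)^\top(\lambda(t)-\lambda^\star)\le-\Delta(\lambda(t))-\Theta_t+Cc. \tag{19}
$$

When $\lambda(t)$ is in the ball, (8) therefore gives

$$
e_{t+1}\le\big(e_t^2-2c\Delta(\lambda(t))-2c\Theta_t+Cc^2\big)^{1/2}+\gamma(e_t+e_0), \tag{20}
$$

where the last term is absent in the first epoch.

The function $\Phi(y)=\frac12\|[y]_+\|^2-\lambda^{\star\top}y$ is bounded below and has the 1-Lipschitz gradient $[y]_+-\lambda^\star$. In the first epoch, (19) gives

$$
\Phi(y(t+1))\le\Phi(y(t))-c\Delta(\lambda(t))+Cc^2 .
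$$

For small $c$, the price thus enters the ball within $C/c$ iterations. By (20), it stays there for the rest of the epoch.

*Case (i).* Inside the ball, the first epoch satisfies $e_{t+1}^2\le(1-2\mu c)e_t^2+Cc^2$. Since $cK=\ln^3K$, the second epoch starts with $e_0\le B\sqrt c$ for a constant $B$, which we may enlarge.

If $e_t\le B\sqrt c$ in the second epoch, then (20) and $\gamma/c\to0$ give

$$
e_{t+1}\le B\sqrt c\,\big(\sqrt{1-\mu c}+2\gamma\big)\le B\sqrt c .
$$

So the bound persists. Squaring (20) now yields $2c\Theta_t\le e_t^2-e_{t+1}^2+Cc^2$. The weights decrease and $w_0\le2\gamma$ for large $K$. Summation by parts gives

$$
\sum_tw_t\Theta_t\le\frac{w_0e_0^2}{2c}+Cc\le Cc .
$$

*Case (ii).* As in the derivation of (16), inequality (20) gives

$$
e_{t+1}\le\max\{e_t-\sigma c/2,\ Cc\}+\gamma(e_t+e_0).
$$

For $K\ge C/c$, the second epoch thus starts with $e_0\le Bc$, where $B$ is independent of $c$ and $\gamma$. Enlarging $B$ and taking $\gamma\le\sigma/(4B)$, we get $e_t\le Bc$ throughout.

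All local prices are then within $Cc$ of $\lambda^\star$. Each $X_i$ has finitely many vertices, so for small $c$ every best response to such a price is also a best response to $\lambda^\star$. Hence $\Theta_t=0$.

In both cases,

$$
\hat f-f^\star=\sum_tw_t\Theta_t-\lambda^{\star\top}\hat g .
$$

As in Step 5 above, $\|[\hat g]_+\|$ and $|\lambda^{\star\top}\hat g|$ are at most $C/\rho$, where $\rho=c(\beta^K-1)/\gamma$. In case (i), $c\ge\gamma$ and $\beta^K\ge K^{(\ln K)/2}$ for large $K$. Both claims now follow from convexity and (2). ∎

## 4 Examples

**Tuning the step-size is not enough.** Take one agent with

$$
X=[0,1]\times[-1,0],\qquad f(x)=-x_1+\tfrac12x_2^2,\qquad h(x)=x,\qquad b\in(0,1)\times(-1,0),
$$

where subscripts now denote coordinates. The dual solution is $\lambda^\star=(1,-b_2)$. The problem is regular, and its ridge is the line $\lambda_1=1$.

Run the iteration of [1] from $\lambda(0)=0$ with any step-sizes $c(k)\in(0,1)$, breaking ties so that $x_1\in\{0,1\}$. The second coordinate satisfies

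$$
\lambda_2^\star-\lambda_2(k)=\lambda_2^\star\prod_{s<k}(1-c(s)),
$$

so convergence requires $\sum_kc(k)=\infty$. If the sequence converges, its first coordinate eventually moves by at least $c(k)\min\{b_1,1-b_1\}$ at every iteration. Whether or not it converges, we therefore have

$$
\sum_k\|\lambda(k)-\lambda^\star\|=\infty .
$$

No such step-size sequence gives a dual error $O(k^{-1-\varepsilon})$ for any $b$ in this open set, whereas Theorem 2 applies to all of them.

**Electric vehicle charging.** The charging problem in [1] is a linear program over bounded polytopes. For almost every feasible vector of network limits, Theorem 4(ii) gives linear convergence using the same local linear programs and messages of the same size. If convex quadratic battery-wear costs or second-order cone constraints are added, the data remain semialgebraic, and Theorems 2 and 3 apply.

## 5 Concluding remarks

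For tame convex programs and almost every resource vector, best responses and price exchanges over a time-varying network suffice for root-exponential convergence of both the prices and the recovered primal solution. The parameter-free version loses a logarithmic factor in the exponent and still converges on the exceptional problems.

The guarantees are asymptotic. Their constants depend on $b$ and may deteriorate near the exceptional set, so they are consistent with the worst-case lower bounds of [18]. The coefficients (1) were chosen to keep the proof short, and we have not tested them numerically. The analysis assumes exact arithmetic, which matters because the repulsive term also amplifies rounding errors. Whether predetermined coefficients can give a linear rate on all regular problems remains open.

## Appendix

**Proof of Theorem 3.** The argument follows the ideas of [16,17]. For $\lambda\ge0$, let

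$$
\psi(\lambda)=\sum_i\min_{x_i\in X_i}\{f_i(x_i)+\lambda^\top h_i(x_i)\},
$$

so that $m\varphi(\lambda)=\psi(\lambda)-b^\top\lambda$.

*Quadratic growth.* The function $J(b)=\sup_{\lambda\ge0}\{\psi(\lambda)-b^\top\lambda\}$ is convex, and it is finite on the convex set of feasible $b$. The boundary of that set is null. By Alexandrov's theorem, $J$ has a second-order Taylor expansion at almost every interior point.

Fix such a point $b$. By conjugate duality, the dual solution set is $-\partial J(b)$, so it consists of the single point $\lambda^\star=-\nabla J(b)$. (See [21] for both facts.) For some $M_0>0$, all small $v$ and all $\lambda\ge0$,

$$
m\varphi(\lambda)\le J(b+v)+v^\top\lambda\le J(b)+v^\top(\lambda-\lambda^\star)+M_0\|v\|^2 .
$$

Choosing $v=-(\lambda-\lambda^\star)/(2M_0)$ proves (R1).

*The ridge.* Under Assumption 4, $\psi$ is definable. We use three standard facts [20].

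1. A definable set splits into finitely many definable embedded $C^2$ manifolds, on each of which a given definable function is $C^2$.
2. A definable subset with empty interior in a $p$-dimensional definable manifold has dimension less than $p$.
3. The image in $\mathbb R^p$ of a definable set of dimension less than $p$, under a definable map, is null.

Apply the first fact to $\psi$ on the relative interior of each face of $\mathbb R^p_+$. For each resulting manifold $\mathcal M$, define

$$
E=\{(\lambda,v):\lambda\in\mathcal M,\ v-\nabla_{\mathcal M}\psi(\lambda)\text{ is normal to }\mathcal M\text{ at }\lambda\},
$$

$$
S=\{(\lambda,v):\lambda\in\mathcal M,\ \psi(u)\le\psi(\lambda)+v^\top(u-\lambda)\text{ for all }u\ge0\}.
$$

The set $E$ is a definable $C^1$ manifold of dimension $p$. First-order optimality on $\mathcal M$ gives $S\subset E$. The points of $S$ that are not interior to $S$ relative to $E$ form a definable set with empty interior in $E$. Their $v$-components therefore form a null set. Discard these finitely many null sets of resource vectors.

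For a remaining $b$, let $\mathcal M$ be the manifold containing $\lambda^\star$. Then $(\lambda^\star,b)\in S$, so $S$ contains a neighborhood of this point in $E$. By construction, $\mathcal M\subset\mathbb R^I$.

Let $U$ be the tangent space of $\mathcal M$ at $\lambda^\star$. Let $\chi$ parametrize $\mathcal M$ locally as a graph over $U$, so that $P(\chi(\xi)-\lambda^\star)=\xi$. The function $\varphi\circ\chi$ is $C^2$ and maximal at $0$. This proves (R2).

For (R3), take $\lambda\ge0$ near $\lambda^\star$ with $d(\lambda)>0$. The unit vector $e=(\lambda-\pi(\lambda))/d(\lambda)$ is orthogonal to $U$, so $(\lambda^\star,b-2se)\in E$ for every $s$.

Fix a small $s>0$. The fibers of $E$ are affine spaces that vary continuously. For $\lambda$ close enough to $\lambda^\star$, uniformly in $e$, there is therefore a $v$ with

$$
(\pi(\lambda),v)\in E,\qquad \|v-(b-2se)\|\le s .
$$

Since $\|v-b\|\le3s$ and $s$ is small, this point belongs to $S$. Hence

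$$
m\big(\varphi(\lambda)-\varphi(\pi(\lambda))\big)\le(v-b)^\top e\;d(\lambda)\le-s\,d(\lambda),
$$

which is (R3) with $\sigma=s/m$. ∎

## References

[1] A. Falsone, K. Margellos, S. Garatti, M. Prandini. Dual decomposition for multi-agent distributed optimization with coupling constraints. *Automatica* 84, 2017.

[2] A. Simonetto, H. Jamali-Rad. Primal recovery from consensus-based dual decomposition for distributed convex optimization. *J. Optim. Theory Appl.* 168, 2016.

[3] T. T. Doan, C. L. Beck. Distributed Lagrangian methods for network resource allocation. arXiv:1609.06287.

[4] J. Duchi, A. Agarwal, M. Wainwright. Dual averaging for distributed optimization: convergence analysis and network scaling. *IEEE Trans. Automat. Control* 57, 2012.

[5] S. Supittayapornpong, L. Huang, M. J. Neely. Time-average optimization with nonconvex decision set and its convergence. *IEEE Trans. Automat. Control* 62, 2017.

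[6] H. Yu, M. J. Neely. On the convergence time of dual subgradient methods for strongly convex programs. arXiv:1503.06235.

[7] J.-L. Goffin. On convergence rates of subgradient optimization methods. *Math. Program.* 13, 1977.

[8] A. Nedić, A. Olshevsky, W. Shi. Improved convergence rates for distributed resource allocation. arXiv:1706.05441.

[9] A. Falsone, M. Prandini. Augmented Lagrangian tracking for distributed optimization with equality and inequality coupling constraints. *Automatica* 157, 2023.

[10] T. Yuan, X. Xiao. Linear convergence rate analysis of Proximal-Tracking for nonsmooth distributed optimization. arXiv:2609.27400.

[11] D. Davis, L. Jiang. A local nearly linearly convergent first-order method for nonsmooth functions with quadratic growth. *Found. Comput. Math.*; arXiv:2205.00064.

[12] A. Nemirovski, S. Onn, U. G. Rothblum. Accuracy certificates for computational problems with convex structure. *Math. Oper. Res.* 35, 2010.

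[13] I. Daubechies, R. DeVore, C. S. Güntürk, V. Vaishampayan. A/D conversion with imperfect quantizers. *IEEE Trans. Inform. Theory* 52, 2006.

[14] C. Lemaréchal, F. Oustry, C. Sagastizábal. The U-Lagrangian of a convex function. *Trans. Amer. Math. Soc.* 352, 2000.

[15] A. S. Lewis. Active sets, nonsmoothness, and sensitivity. *SIAM J. Optim.* 13, 2002.

[16] D. Drusvyatskiy, A. D. Ioffe, A. S. Lewis. Generic minimizing behavior in semialgebraic optimization. *SIAM J. Optim.* 26, 2016.

[17] D. Drusvyatskiy, A. S. Lewis. Generic nondegeneracy in convex optimization. *Proc. Amer. Math. Soc.* 139, 2011.

[18] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

[19] A. Nedić, A. Ozdaglar. Distributed subgradient methods for multi-agent optimization. *IEEE Trans. Automat. Control* 54, 2009.

[20] L. van den Dries, C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.* 84, 1996.

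[21] R. T. Rockafellar, R. J.-B. Wets. *Variational Analysis.* Springer, 1998.
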